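\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dist}{\operatorname{dist}}

\title{What One Dataset Reveals About Many:\\ Estimating Expressed Information Without Disjoint Splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance, disagreement and expressed information describe how a learner's predictions change when it is retrained on an independent sample. Comparing $m$ such copies at training size $n$ takes $mn$ examples. We show that $(1+\varepsilon)n$ examples suffice, for every $\varepsilon>0$, every $m$ and every black-box classifier. Whenever a test-set statistic of $m$ independent copies is concentrated, its value can be recovered from a number of overlapping refits that does not depend on $n$. In particular, if the disagreement of two independent copies concentrates, then expressed information can be estimated consistently from $n+o(n)$ examples. We assume no stability, smoothness or asymptotic normality, and nothing about the learner's behaviour on overlapping samples.
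The estimator has to be nonlinear. Under the same hypothesis, every weighted sum of disagreements between refits needs $(2-o(1))n$ examples, even with signed and unbounded weights.
The main tool is a regularity theorem for learning algorithms: every learner has a reweighted bagged version, built from boundedly many refits, whose Lipschitz statistics all concentrate. Our constants are very large, so the results settle how much data is needed but do not yet give a practical method.
\end{abstract}

\section{Introduction}

Many basic properties of a learner concern datasets that we do not have. Its variance, the disagreement between its copies \citep{nakkiran2020} and the quality of its ideal ensemble are all defined by retraining on independent samples. \citet{nikolaou2026} puts one such property at the centre of a theory of benign overfitting. The \emph{expressed information} $V$ is the entropy, over training samples, of the prediction at a fresh input. Together with a modal-bias term it controls excess risk, and it gives a way to select among interpolators without validation labels.

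The difficulty lies in measuring it. Models fitted on overlapping folds share noisy labels and agree too often. \citet[Section~6.3]{nikolaou2026} concludes that the copies must be trained on disjoint parts of the data, and lists the resulting loss of sample size among the open problems. The loss matters. Under double descent, $V$ peaks where the number of parameters equals the training size, so halving the data moves the peak to different candidates. Moreover, two copies only measure disagreement. The entropy needs many copies, and hence many small parts.

This raises two questions.
\begin{enumerate}[label=(Q\arabic*),leftmargin=*]
\item \emph{Can one dataset, barely larger than the training size, reveal what independent training samples would reveal, when nothing is known about the learner?}
\item \emph{If so, is it enough to correct the disagreements of overlapping refits by suitable weights?}
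\end{enumerate}
We answer yes to the first and no to the second.

\paragraph{Why resampling has struggled here.} The jackknife and the bootstrap are justified by approximate linearity in the data. They already fail for regression when the dimension is proportional to the sample size \citep{elkaroui2018,clarte2024}. One can instead measure disagreement at several overlaps and extrapolate to overlap zero. The \emph{expected} disagreement is an analytic function of the overlap, so this is possible in principle. But extrapolation amplifies errors enormously, and the curve seen on one dataset need not be close to its expectation. A single sample mean or a single rare example can change the whole curve, even when independent copies always disagree by the same amount.

\paragraph{The approach in brief.} We change the learner before extrapolating. We bag it, reweight the bag to make its vote as uncertain as possible, and then choose the subsample on which this is least successful. The result is a convex combination of boundedly many refits, so it inherits every concentrated statistic of independent copies. We prove that its statistics also concentrate at every overlap. Extrapolation can then be applied safely.

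\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{Linear corrections need twice the data} (Theorem~\ref{thm:linear}). With $N<2n$ examples, every weighted sum of disagreements has error at least $(2n/N-1)/28$ for some interpolator whose disagreement is sharply concentrated.
\item \textbf{A regularity theorem for learners} (Theorem~\ref{thm:reg}). Every bounded learner with outputs in a Hilbert space has a reweighted bagged version that satisfies a dimension-free concentration inequality.
\item \textbf{One dataset in place of many} (Theorem~\ref{thm:main} and Corollary~\ref{cor:V}). Any concentrated test-set statistic of $m$ independent copies can be estimated from $(1+\varepsilon)n$ examples. This is our main result.
\end{enumerate}

\paragraph{Roadmap.} Section~\ref{sec:setting} sets up the problem. Sections~\ref{sec:linear}--\ref{sec:main} state and explain the three results. Section~\ref{sec:related} credits earlier work and Section~\ref{sec:discussion} describes the limitations. The appendices contain the proofs, in the order of the main text.

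\section{Setting, notation and a running example}\label{sec:setting}

\paragraph{Learners.} Examples $(X,Y)$ are independent draws from a distribution $P$ on $\mathcal X\times[K]$, where $\mathcal X$ is a standard Borel space. A \emph{learner} is a measurable map from $n$ examples and a random seed to a classifier $h:\mathcal X\to[K]$. Both $P$ and the learner may depend on $n$. \emph{Independent copies} use independent samples and seeds. We are given $N\ge n$ examples. A \emph{refit} is a run of the learner on $n$ of them, with a fresh seed.

Let $q(x)$ be the distribution of $h(x)$ over the sample and the seed. The expressed information is $V=\E\,H(q(X))$, where $H$ is Shannon entropy. All logarithms in the proofs are natural.

\paragraph{Statistics of independent copies.} Classifiers are compared under a test distribution $Q$ on $\mathcal X\times[K]$. This is $P$ unless we say otherwise. It may also be the empirical distribution of a test set.

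\begin{definition}[$m$-copy statistic]
For a measurable function $\varphi$ with values in $[0,1]$ and independent copies $h_1,\dots,h_m$, the associated \emph{$m$-copy statistic} is the random variable
\[
\Theta=\int\varphi\big(x,y,h_1(x),\dots,h_m(x)\big)\,dQ(x,y).
\]
\end{definition}
Examples are the disagreement $\Dis=Q(h_1(X)\ne h_2(X))$, the normalized plug-in entropy of the $m$ predictions, and the test error of their plurality vote. If $\varphi$ ignores $y$, no test labels are involved.

\paragraph{A single hypothesis.} Suppose that we really had two independent samples. Their disagreement would be a consistent estimate of $\E\,\Dis$ exactly when its standard deviation $\sd(\Dis)$ tends to zero. This is the only hypothesis in our consistency result. It controls all the other statistics too.

\begin{proposition}[Two copies control many]\label{prop:var}
Every $m$-copy statistic satisfies $\Var\Theta\le mK\,\sd(\Dis)$.
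\end{proposition}

Some hypothesis is unavoidable, even with $Cn$ examples for a large constant $C$. Let the learner output one of two constant classifiers, according to whether its sample meets a set $A$. If $P(A)=1/n$, then $\E\,\Dis\to2e^{-1}(1-e^{-1})$. But with probability tending to $e^{-C}$ the dataset misses $A$. It is then distributed as a dataset from $P(\cdot\mid A^c)$, under which $\Dis=0$.

\begin{example}[Running example]\label{ex:run}
The input is $X=(X',X'')$, where $X'$ is uniform on a circle and $X''$ is standard normal. The label is a fair sign, and the three variables are independent. Fix real numbers $\omega$ and $\theta$. On a sample indexed by $A$, the learner computes the 1-nearest-neighbour rule $g_A$ from the coordinate $X'$, and the sum $Z_A=n^{-1/2}\sum_{i\in A}X_i''$. It uses its seed to draw a sign $\xi$ with mean $\cos(\omega Z_A+\theta)$, and it outputs $h_A=\xi g_A$. On the training inputs, a null set, it returns the training labels.
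\end{example}
This learner interpolates. For all $\omega$ and $\theta$ it has $\E\,\Dis=\frac12$ and $\Var\Dis\le1/n$ (Appendix~\ref{app:A}). So the sum $Z_A$ has almost no effect on the disagreement of independent copies. Overlapping refits, however, have correlated sums, and their disagreement depends strongly on the dataset.

\section{Linear corrections need twice the data}\label{sec:linear}

Call an estimator \emph{linear} if it has the form
\[
T=w_0+\sum_{i<j}w_{ij}\,P\big(h_i(X)\ne h_j(X)\big),
\]
where $h_1,h_2,\dots$ are finitely many refits, and their index sets and the real weights depend only on $n$ and $N$. This class contains the average disagreement of fold models, the delete-$d$ and iterated jackknives, and every linear extrapolation in the overlap.

\begin{theorem}[Failure of linear estimators]\label{thm:linear}
Let $n\le N<2n$. For every linear estimator $T$ there are a distribution and an interpolating learner with $\Var\Dis\le1/n$ such that
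\[
\E\,\big|T-\E\,\Dis\big|\ \ge\ \frac1{28}\Big(\frac{2n}N-1\Big).
\]
\end{theorem}

At $N=2n$, two disjoint halves have error at most $n^{-1/2}$ for all such learners. So $2n$ is the exact threshold for linear estimators, and among them the advice to use disjoint splits cannot be improved. The proof uses only the running example and a constant learner. A set of weights may cancel the effect of $Z_A$ at some frequencies $\omega$, but no set cancels it at all of them.

\section{Every learner has a concentrated bagged version}\label{sec:reg}

We now remove the dependence on quantities like $Z_A$, without knowing what they are. In this section the learner's output may be any point of a closed convex subset $\cC$ of the unit ball of a separable real Hilbert space. For classification the space is $L^2(Q_X;\mathbb R^K)$, a classifier is identified with its one-hot encoding, and $\cC$ consists of the maps from inputs to probability vectors.

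\subsection{The most uncertain bag}

Fix $\beta>0$. For a probability measure $\nu$ on $\cC$, define
\[
\Psi_\nu(v)=-\|v\|^2-\beta\log\int e^{-2\langle v,h\rangle/\beta}\,d\nu(h),\qquad
a(\nu)=\max_v\Psi_\nu(v),
\]
and let $v(\nu)$ be the unique maximizer. The first-order condition says that $v(\nu)$ is the mean of $h$ under $\nu$ reweighted in proportion to $e^{-2\langle v(\nu),h\rangle/\beta}$.

To interpret this, note that it is the dual of minimizing $\|\int h\,d\nu'\|^2+\beta\,\mathrm{KL}(\nu'\|\nu)$ over $\nu'$. For classifiers, the squared norm is one minus the mean Gini impurity. So $v(\nu)$ is the most uncertain vote that a moderate reweighting of the bag $\nu$ can produce.

\subsection{Max--min bagging}

Fix $\varepsilon\in(0,1]$ and an integer $L\ge\max\{10,4/\varepsilon\}$. For $\ell=0,\dots,L$, put
\begin{equation}\label{eq:param}
\begin{gathered}
n'=\lceil(1+\varepsilon)n\rceil,\qquad \pi_\ell=1-\frac\varepsilon4\Big(1-\frac\ell L\Big),\qquad t_\ell=L^{4(L-\ell)},\\
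\beta=\frac1{Lt_0},\qquad B=\lceil e^{12/\beta}\rceil .
\end{gathered}
\end{equation}
An \emph{array} has $n'$ slots, each of which holds an example or is blank. A \emph{$p$-thinning} keeps each slot independently with probability $p$ and blanks the others. For an array $S$, let $\nu_\ell(S)$ be the distribution of the following random output. Take a $(\pi_0/\pi_\ell)$-thinning of $S$ and train on the first $n$ remaining examples. If fewer than $n$ remain, return a fixed default output.

\begin{definition}[Max--min bagging]
Given $n'$ examples $W$ and a level $\ell\in\{1,\dots,L-1\}$, the output $\bar h_\ell(W)$ is computed as follows.
\begin{enumerate}[leftmargin=*]
\item Draw $M=\lceil e^{t_\ell}\rceil$ independent $\pi_\ell$-thinnings $S^1,\dots,S^M$ of $W$.
\item For each $j$, draw $B$ independent outputs from $\nu_\ell(S^j)$, and let $\hat\nu^j$ be their empirical distribution.
\item Return $v(\hat\nu^j)$ for the first $j$ that maximizes $a(\hat\nu^j)$.
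\end{enumerate}
\end{definition}

We say that samples $W_1,\dots,W_m$ of size $n'$ are \emph{coupled by slots} if the tuples $(W_{1,i},\dots,W_{m,i})$, $i\le n'$, are i.i.d.\ and each entry has distribution $P$. The dependence within a tuple is arbitrary, so the samples may overlap to any extent.

\begin{theorem}[Regularity theorem]\label{thm:reg}
The following hold for every learner, every $P$ and every $n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\bar h_\ell(W)$ is a convex combination of at most $J=\exp(L^{5L})$ outputs. Each is a refit on indices drawn independently of the data or, with probability at most $e^{-\varepsilon^2n/4}$, the default.
\item Let $m\le L/10$, and let $W_1,\dots,W_m$ be coupled by slots. Let $F:\cC^m\to[0,1]$ be $1$-Lipschitz in each argument. Draw one uniform level $\ell\in\{1,\dots,L-1\}$, and run max--min bagging on each sample with otherwise independent randomness. Then $\Gamma=F(\bar h_\ell(W_1),\dots,\bar h_\ell(W_m))$ satisfies
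\[
\E\,\big|\Gamma-\E[\Gamma\mid\ell]\big|\ \le\ \frac{20\,m}{\sqrt L}.
\]
\end{enumerate}
\end{theorem}

In words, the individual predictions of $\bar h_\ell$ may still depend heavily on the sample. But once the level is fixed, no Lipschitz summary of them does. Ordinary bagging lacks this property: the sign of a centred sum stays random after it is averaged over large subsamples.

\subsection{Why the construction works}

The two optimizations have different jobs. The inner minimization deals with quantities such as $Z_A$, which reweighting can move in either direction. It cannot deal with rare examples. Suppose that a scalar learner outputs $0$ if it sees a rare example and $1$ otherwise. Then the inner step returns about $0$ on some datasets and $1$ on others. The outer maximization finds a thinning that deletes the rare examples, and so it returns $1$ on nearly every dataset.

In general, adding data can hardly increase $a$. If $a$ does not decrease much either, then $v$ barely moves. Since $a$ lies in $[0,1]$, its extreme upper quantiles are nearly equal at most neighbouring levels. Hence $v$ is insensitive to a small amount of resampling among the arrays where $a$ is nearly maximal. Reverse hypercontractivity is then used twice. It shows that most datasets can be thinned to such an array. It also shows that a real-valued function with this insensitivity must be almost constant.

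\section{One dataset in place of many}\label{sec:main}

\begin{theorem}[Main theorem]\label{thm:main}
For all $\varepsilon,\delta\in(0,1]$ and all integers $m,K\ge2$ there is a constant $C$ with the following property. Given $n\ge C$, a test distribution $Q$ and a function $\varphi$, there is an estimator $\widehat\Theta$ that uses at most $(1+\varepsilon)n$ examples and at most $C$ refits, such that for every learner, every $P$ and every nonempty interval $\cI\subseteq[0,1]$,
\[
\E\,\dist(\widehat\Theta,\cI)\ \le\ \delta+C\;\E\,\dist(\Theta,\cI).
\]
\end{theorem}

The theorem has no hypothesis on the learner. It says that any interval which reliably contains the result of the experiment with $mn$ examples also nearly contains our estimate. For instance, if $\cI$ runs from the $\delta/C$ quantile of $\Theta$ to its $1-\delta/C$ quantile, the right-hand side is at most $3\delta$. If $\cI$ is the single point $\E\Theta$, then
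\begin{equation}\label{eq:point}
\E\,|\widehat\Theta-\E\Theta|\ \le\ \delta+C\,\sd(\Theta).
\end{equation}

\paragraph{The estimator.} We form a chain of $m$ samples. Each is obtained from the previous one by keeping every example with probability $s$ and replacing it otherwise. For $s$ close to $1$ this uses few spare examples. We run max--min bagging on each sample and evaluate the statistic on the outputs. Its expectation is a polynomial in $s$ that is bounded on the complex unit disc, so it can be extrapolated to $s=0$, where the samples are independent. Theorem~\ref{thm:reg}(b) says that one chain reveals this expectation. Theorem~\ref{thm:reg}(a) ties its value at $s=0$ to the original learner.

All training sets are drawn in advance. When $\Theta=\Dis$, the estimator uses only the pairwise disagreements of the fitted classifiers. So it has the same kind of input as the estimators of Theorem~\ref{thm:linear}, and it gains by combining this input nonlinearly.

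\begin{corollary}[Expressed information from $n+o(n)$ examples]\label{cor:V}
Fix $K$, a sequence $\sigma_n\to0$, and a continuous real function $\psi$ of a probability vector and a label. There are estimators $T_n$ that use $n+o(n)$ examples in total, test examples included, such that
\[
\sup\ \E\,\big|T_n-\E\,\psi(q(X),Y)\big|\ \longrightarrow\ 0.
\]
The supremum is over all distributions and learners with $\sd(\Dis)\le\sigma_n$. In particular, this holds for $V$, for $\E\,\Dis$, and for the off-mode probability $\E[1-\max_kq_k(X)]$.
\end{corollary}

\paragraph{Model selection.} Consider a fixed finite list of candidates, each with $\sd(\Dis)\le\sigma_n$. Minimizing the estimates of $V$ selects a candidate whose expressed information is within $o(1)$ of the smallest, at a training size $n=N-o(N)$. Suppose also that the labels are binary, that $|2\P(Y=1\mid X)-1|$ is constant, and that the candidates have no modal bias. Then excess risk is proportional to the off-mode probability \citep[Section~6.2]{nikolaou2026}. Minimizing its estimate therefore gives vanishing regret at that training size, with no validation labels.

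\section{Connections to existing work}\label{sec:related}

\paragraph{Measuring variability from one dataset.} Comparing classifiers fitted on disjoint halves goes back at least to \citet{turney1995}. Unbiased variance estimators for U-statistics are available when the training size is at most half of the data; see \citet{xu2022}, who also discuss larger sizes. With one spare example the jackknife is biased upwards \citep{efron1981}. Iterated jackknives give two-sided bounds in expectation \citep{bousquet2019}, and \citet{maurer2018} estimate the variance from $n+1$ examples under a condition of weak interactions. Theorem~\ref{thm:main} needs no condition on how the learner responds to changes of its sample, and it covers any number of copies. Theorem~\ref{thm:linear} shows that jackknife combinations cannot work in this generality.

\paragraph{Extrapolation in the noise rate.} Polynomials in the noise operator are used in junta testing \citep{de2019,nadimpalli2024}. In particular, \citet{nadimpalli2024} estimate the mean of a Boolean function from its values on a small Hamming ball. There the distribution is known, so noisy copies can be drawn freely. Our extrapolation step uses the same principle, through a classical interpolation formula. The new step is Theorem~\ref{thm:reg}, which makes the principle usable when $P$ is unknown and all replacements come from one small reserve.

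\paragraph{Stabilizing a black box.} \citet{soloff2024} prove that bagging makes every bounded algorithm stable, on average, under the deletion of one example. This does not imply concentration. Alternating minima and maxima over subsets of the data appear in differentially private wrappers \citep{fang2022,linder2025}. We use reweighting and random thinning because our learner may behave arbitrarily on atypical subsets. \citet{eaton2026} derive agreement of independently trained models from strong convexity and a flat learning curve, and Lemma~\ref{lem:mono} plays a similar role here. Finding a flat level of a bounded potential is the energy-increment argument of \citet{szemeredi1978}. The probabilistic input is the reverse hypercontractive inequality of \citet{mossel2013}, whose constants do not depend on the underlying space.

\section{Discussion and conclusion}\label{sec:discussion}

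\paragraph{Summary.} Consider learners whose disagreement concentrates. Linear estimators of that disagreement need $(2-o(1))n$ examples, while a nonlinear estimator needs only $n+o(n)$. The same amount of data determines the expressed information and every other statistic of finitely many independent copies.

\paragraph{Limitations and open problems.}
\begin{itemize}[leftmargin=*]
\item \emph{Constants.} The number of refits does not depend on $n$, but it is far too large for practical use, and we report no experiments. The rate is also slow. For fixed $\varepsilon$ and $K$, and $\kappa=\max\{\sigma_n,1/n\}$, our bound on the error in $\E\,\Dis$ is $O\big((\log\log(1/\kappa))^{-c\varepsilon}\big)$ for an absolute constant $c>0$ (Appendix~\ref{app:C}). We do not know whether a polynomial rate is possible.
\item \emph{Tuning.} The estimators of Corollary~\ref{cor:V} depend on the bound $\sigma_n$, although any sequence tending to zero is allowed.
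\item \emph{Training size.} The guarantee concerns the learner trained on $N-o(N)$ examples. Transferring it to exactly $N$ needs continuity in the training size, which a black box may lack.
\item \emph{Modal bias.} A better estimate of $V$ does not remove the known failures of selection by $V$ among biased candidates.
\end{itemize}

\paragraph{Conclusion.} Overlapping refits hide expressed information from every weighted sum of their disagreements. Taken jointly, they still determine it.

\appendix
\setcounter{theorem}{0}\renewcommand{\thetheorem}{S\arabic{theorem}}

\section{Proofs for Sections~\ref{sec:setting} and~\ref{sec:linear}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
View $h$ as a random element of $L^2(Q_X;\mathbb R^K)$, with mean $\mu$ and covariance operator $\Sigma$. Since $\Dis=1-\langle h_1,h_2\rangle$,
\[
\Var\Dis=\operatorname{tr}\Sigma^2+2\langle\mu,\Sigma\mu\rangle\ge\|\Sigma\|_{\rm op}^2 .
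\]
Given all copies except $h_i$, we have $\Theta=\langle c,h_i\rangle$ for a function $c$ with values in $[0,1]^K$. So the conditional variance is at most $K\|\Sigma\|_{\rm op}$. The Efron--Stein inequality bounds $\Var\Theta$ by the sum of the $m$ expected conditional variances.
\end{proof}

\paragraph{The running example.} Here we treat classifiers as $\pm1$-valued and write $\langle h,h'\rangle=\int hh'\,dP_X$, so that $\Dis=\frac12(1-\langle h_1,h_2\rangle)$. For independent copies, let $A_i$ and $A_j'$ be the two families of Voronoi cells on a circle of length $1$. The labels are independent fair signs, so $\E\langle h_1,h_2\rangle=0$ and
\[
\E\langle h_1,h_2\rangle^2=\E\sum_{i,j}|A_i\cap A_j'|^2\le\E\sum_i|A_i|^2\le\frac2{n+1}.
\]
The last step holds because each $|A_i|$ is the mean of two adjacent spacings, and the squared spacings have expected sum $2/(n+1)$. Hence $\E\,\Dis=\frac12$ and $\Var\Dis\le1/n$.

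\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Write $T'=1-2T=w_0'+\sum_{i<j}w_{ij}\langle h_i,h_j\rangle$. It estimates $1-2\E\,\Dis$. This target is $0$ for the learners of Example~\ref{ex:run}, and it is $1$ for the learner that predicts $+1$ off its training inputs. Let $\Delta$ be the supremum of the expected absolute error of $T'$ over these learners. Put $b=2n/N-1\in(0,1]$. We must show that $\Delta\ge b/14$.

Let $s_{ij}>0$ be the number of examples shared by refits $i$ and $j$, divided by $n$. For a function $f$ of $s$, write $\Lambda[f]=\sum_{i<j}w_{ij}f(s_{ij})$.

Consider index sets $A,A'$ with overlap $s$. A test input has the same nearest neighbour in both with probability $|A\cap A'|/|A\cup A'|$. Therefore
\[
\E\langle g_A,g_{A'}\rangle=\rho(s):=\frac s{2-s}.
\]
Let $G=2\sqrt n\,N^{-1}\sum_{i\le N}X_i''$. Given $G$, the difference $Z_A-Z_{A'}$ is normal with mean $0$ and variance $2(1-s)$. The sum $Z_A+Z_{A'}$ is normal with mean $G$ and variance $2(1+s)-4n/N=2(s-b)$. Put $y=\omega^2$. The product formula for cosines gives
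\[
\E[T'\mid G]=w_0'+\tfrac12\Lambda\big[\rho\,e^{-y(1-s)}\big]+\tfrac12\cos(\omega G+2\theta)\,\Lambda\big[\rho\,e^{-y(s-b)}\big].
\]
By Jensen's inequality, this has expected absolute value at most $\Delta$. Subtract the cases $\theta=0$ and $\theta=\pi/2$. Since $G$ is a centred normal variable, $\E|\cos\omega G|\ge\E\cos^2\omega G\ge\frac12$. We obtain
\[
\big|\Lambda[\rho\,e^{-ys}]\big|\le4\Delta\,e^{-by}\qquad\text{for all }y\ge0.
\]
For $s>0$ we have $1=2\int_0^\infty\rho(s)e^{-ys}\,dy-\rho(s)$. Hence $|\Lambda[1]|\le8\Delta/b+4\Delta$.

The case $\omega=0$, $\theta=\pi/2$ gives $|w_0'|\le\Delta$. The constant learner gives $|w_0'+\Lambda[1]-1|\le\Delta$. Together these yield $1\le8\Delta/b+6\Delta\le14\Delta/b$.
\end{proof}

\section{Proofs for Section~\ref{sec:reg}}\label{app:B}

\subsection{Three lemmas}

The function $\Psi_\nu(v)+\|v\|^2$ is concave and continuous. So the maximizer exists, and
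\begin{equation}\label{eq:strong}
\Psi_\nu(v)\le a(\nu)-\|v-v(\nu)\|^2\qquad\text{for all }v.
\end{equation}
As a reweighted mean of $\nu$, the point $v(\nu)$ lies in $\cC$. Also $0\le a(\nu)\le1$, because $\Psi_\nu(0)=0$ and $\Psi_\nu(v)\le2\|v\|-\|v\|^2$.

\begin{lemma}[Mixing lowers the potential]\label{lem:mono}
Let $\nu$ be a random probability measure on $\cC$ with mean $\bar\nu$. For every $t>0$,
\[
\P\Big(a(\bar\nu)+\|v(\bar\nu)-v(\nu)\|^2>a(\nu)+\beta t\Big)\le e^{-t}.
\]
\end{lemma}
\begin{proof}
Let $\bar v=v(\bar\nu)$. The quantity $\exp(-\Psi_\nu(\bar v)/\beta)$ is linear in $\nu$, so its expectation is $\exp(-a(\bar\nu)/\beta)$. By \eqref{eq:strong},
\[
\E\exp\Big(\big(a(\bar\nu)-a(\nu)+\|\bar v-v(\nu)\|^2\big)/\beta\Big)\le1.
\]
Apply Markov's inequality.
\end{proof}

\begin{lemma}[Finitely many refits suffice]\label{lem:mc}
Let $\hat\nu$ be the empirical distribution of $B$ independent draws from $\nu$, with the parameters \eqref{eq:param}. With probability at least $1-Le^{-2/\beta}$,
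\[
|a(\hat\nu)-a(\nu)|\le1/L\qquad\text{and}\qquad\|v(\hat\nu)-v(\nu)\|^2\le1/L.
\]
\end{lemma}
\begin{proof}
Expand $e^{-2\langle v,h\rangle/\beta}=\sum_j(-2/\beta)^j\langle v^{\otimes j},h^{\otimes j}\rangle/j!$. The empirical mean of $h^{\otimes j}$ has expected distance at most $B^{-1/2}$ from its true mean. Hence
\[
\E\sup_{\|v\|\le1}\Big|\int e^{-2\langle v,h\rangle/\beta}\,d(\hat\nu-\nu)\Big|\le e^{2/\beta}B^{-1/2}.
\]
The integrand is at least $e^{-2/\beta}$, so $\E\sup_{\|v\|\le1}|\Psi_{\hat\nu}-\Psi_\nu|\le\beta e^{4/\beta}B^{-1/2}\le e^{-2/\beta}$. With the stated probability, this supremum is at most $1/L$. The first claim follows, because both maximizers lie in the unit ball. For the second, apply \eqref{eq:strong} to $\nu$ at $v(\hat\nu)$ and to $\hat\nu$ at $v(\nu)$, and add the two inequalities.
\end{proof}

Let $R$ be a probability measure and $Z\sim R^d$. A \emph{$\gamma$-noisy copy} $Z'$ of $Z$ is obtained by redrawing each coordinate from $R$, independently with probability $\gamma\in(0,1)$. The reverse hypercontractive inequality of \citet{mossel2013} (see also \citealp{liu2020}) states that
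\[
\big\|\E[f(Z')\mid Z]\big\|_{p'}\ge\|f(Z)\|_p\qquad\text{for }f\ge0,\quad p'<p<1,\quad 1-\gamma\le\frac{1-p}{1-p'},
\]
where $\|g\|_0=\exp\E\log g$. We need only the case $p'=0$, $p=\gamma$, with $f$ the indicator of an event $E$:
\begin{equation}\label{eq:rh}
\E\log\P(Z'\in E\mid Z)\ \ge\ \gamma^{-1}\log R^d(E).
\end{equation}

\begin{lemma}[Two consequences of \eqref{eq:rh}]\label{lem:rh}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $(W_i,U_i)$, $i\le d$, be i.i.d.\ pairs with $U_i\sim R$ and $\P(U_i\in\cdot\mid W_i)\ge\gamma R$. Then $\E\log\P(U\in E\mid W)\ge\gamma^{-1}\log R^d(E)$.
\item Let $Z',Z''$ be conditionally independent $\gamma$-noisy copies of $Z$. Then
\[
\P(Z'\in E',\,Z''\in E'')\ge\big(R^d(E')\,R^d(E'')\big)^{1/\gamma}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write the conditional distribution of $U_i$ as $(1-\gamma)\mathsf K(W_i,\cdot)+\gamma R$, and draw $Z_i$ from $\mathsf K(W_i,\cdot)$. Then $Z\sim R^d$, and $U$ can be generated as a $\gamma$-noisy copy of $Z$. By Jensen's inequality, $\log\P(U\in E\mid W)\ge\E[\log\P(U\in E\mid Z)\mid W]$. Now use \eqref{eq:rh}.

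(ii) The probability equals $\E[\P(Z'\in E'\mid Z)\,\P(Z''\in E''\mid Z)]$. Apply Jensen's inequality to its logarithm, and use \eqref{eq:rh} twice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

\paragraph{Part (a).} The point $v(\hat\nu^j)$ is a weighted mean of the outputs that form $\hat\nu^j$. The total number of outputs is $MB\le\exp(14L^{4L+1})\le J$. Each comes from a $\pi_0$-thinning of $W$. We have $\pi_0n'\ge(1+\varepsilon/2)n$ and $n'\le2n$. So Hoeffding's inequality bounds the probability that fewer than $n$ examples remain by $e^{-\varepsilon^2n/4}$.

\paragraph{Notation for part (b).} Let $\eta=\pi_{\ell+1}-\pi_\ell=\varepsilon/(4L)$, so that $\eta\ge L^{-2}$. An array \emph{of level $\ell$} has i.i.d.\ slots with distribution $P_\ell=\pi_\ell P+(1-\pi_\ell)\delta_{\rm blank}$. Write $a_\ell(S)=a(\nu_\ell(S))$ and $v_\ell(S)=v(\nu_\ell(S))$.

If $S$ is a $(\pi_\ell/\pi_{\ell+1})$-thinning of an array $U$, then $\nu_{\ell+1}(U)=\E[\nu_\ell(S)\mid U]$. Apply Lemma~\ref{lem:mono} given $U$, with $t=t_0$. Except with probability $e^{-t_0}$,
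\begin{equation}\label{eq:key}
a_{\ell+1}(U)+\|v_{\ell+1}(U)-v_\ell(S)\|^2\ \le\ a_\ell(S)+1/L .
\end{equation}

\paragraph{Step 1: most levels are flat.} For an array $S$ of level $\ell$, let $\alpha_\ell\in[0,1]$ be an upper quantile of $a_\ell(S)$ such that
\[
\P\big(a_\ell(S)>\alpha_\ell\big)\ \le\ e^{-t_\ell}\ \le\ \P\big(a_\ell(S)\ge\alpha_\ell\big).
\]
By \eqref{eq:key}, $\P(a_\ell(S)\ge\alpha_{\ell+1}-1/L)\ge e^{-t_{\ell+1}}-e^{-t_0}>e^{-t_\ell}$. Therefore $\alpha_{\ell+1}\le\alpha_\ell+1/L$. The numbers
\[
D_\ell=\alpha_{\ell-1}-\alpha_{\ell+1}+4/L,\qquad 1\le\ell\le L-1,
\]
are thus positive. Their sum telescopes, and gives
\begin{equation}\label{eq:flat}
\frac1{L-1}\sum_{\ell=1}^{L-1}D_\ell\ \le\ \frac2{L-1}+\frac4L\ \le\ \frac7L .
\end{equation}
In Steps 2 and 3 the level $\ell$ is fixed. Let
\[
\Phi=\{S:\ a_\ell(S)\ge\alpha_{\ell+1}-3/L\}.
\]

\paragraph{Step 2: the selected array usually lies in $\Phi$.} Let $W\sim P^{n'}$, and let $S$ be a $\pi_\ell$-thinning of $W$. For the analysis only, form $U$ by filling each blank slot of $S$ with a fresh example, independently with probability $\eta/(1-\pi_\ell)$. Then $U$ has level $\ell+1$, and given $U$ the array $S$ is a $(\pi_\ell/\pi_{\ell+1})$-thinning of it. Given $W_i$, the slot $U_i$ has distribution
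\[
\pi_\ell\,\delta_{W_i}+\eta P+(1-\pi_{\ell+1})\,\delta_{\rm blank}\ \ge\ \eta P_{\ell+1}.
\]
Apply Lemma~\ref{lem:rh}(i) to $E=\{a_{\ell+1}\ge\alpha_{\ell+1}\}$. It gives $\E[-\log\P(U\in E\mid W)]\le L^2t_{\ell+1}$. By Markov's inequality, used twice, the following both hold for all $W$ outside a set of probability $2/L$:
\[
\P(U\in E\mid W)\ge e^{-L^3t_{\ell+1}}=e^{-t_\ell/L},\qquad
\P\big(\text{\eqref{eq:key} fails}\mid W\big)\le Le^{-t_0}.
\]
Since $t_0\ge t_\ell\ge L^4$, every such $W$ satisfies
\[
\P\big(a_\ell(S)\ge\alpha_{\ell+1}-1/L\ \big|\ W\big)\ \ge\ e^{-t_\ell/L}-Le^{-t_0}\ \ge\ Le^{-t_\ell}.
\]
So one of the $M$ thinnings has $a_\ell(S^j)\ge\alpha_{\ell+1}-1/L$, except with a further probability $e^{-L}\le1/L$. The conclusion of Lemma~\ref{lem:mc} holds for all $M$ thinnings, except with probability $MLe^{-2/\beta}\le1/L$. In that case the selected array $S^*$ maximizes $a_\ell$ among the thinnings to within $2/L$. Altogether, with probability at least $1-4/L$,
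\begin{equation}\label{eq:success}
S^*\in\Phi\qquad\text{and}\qquad\|\bar h_\ell(W)-v_\ell(S^*)\|\le L^{-1/2}.
\end{equation}

\paragraph{Step 3: the statistic is almost constant on $\Phi^m$.} Let $S_i^*$ be the array selected from $W_i$. Let $\mathcal G$ be the event that \eqref{eq:success} holds in all $m$ runs, so that $\P(\mathcal G)\ge1-4m/L\ge3/5$. Put
\[
f(S_1,\dots,S_m)=F\big(v_\ell(S_1),\dots,v_\ell(S_m)\big),\qquad \Gamma^*=f(S_1^*,\dots,S_m^*).
\]
Choose $y_-,y_+\in[0,1]$ such that
\begin{align*}
\P(\mathcal G,\ \Gamma^*<y_-)&\le1/L\le\P(\mathcal G,\ \Gamma^*\le y_-),\\
\P(\mathcal G,\ \Gamma^*>y_+)&\le1/L\le\P(\mathcal G,\ \Gamma^*\ge y_+).
\end{align*}
We claim that
\begin{equation}\label{eq:claim}
y_+-y_-\le2m\sqrt{D_\ell}.
\end{equation}

Let $\mathbf S=(S_1,\dots,S_m)$ consist of one independent $\pi_\ell$-thinning of each $W_i$. Because the samples are coupled by slots, the slots of $\mathbf S$ are i.i.d.\ $m$-tuples. Call their distribution $R$; each of its marginals is $P_\ell$. Define
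\[
E_-=\Phi^m\cap\{f\le y_-\},\qquad E_+=\Phi^m\cap\{f\ge y_+\}.
\]
The selected tuple is one of $M^m$ tuples of thinnings, each distributed as $\mathbf S$. A union bound therefore gives
\[
\P(\mathbf S\in E_\pm)\ \ge\ L^{-1}M^{-m}\ \ge\ e^{-2mt_\ell}.
\]
Define $\gamma\in(0,1)$ by $(1-\gamma)^2=\pi_{\ell-1}/\pi_\ell$. Then $\gamma\ge\eta/2\ge1/(2L^2)$. Let $\mathbf S'$ and $\mathbf S''$ be conditionally independent $\gamma$-noisy copies of $\mathbf S$, in which whole slots are redrawn from $R$. By Lemma~\ref{lem:rh}(ii),
\begin{equation}\label{eq:joint}
\P(\mathbf S'\in E_-,\ \mathbf S''\in E_+)\ \ge\ e^{-8mL^2t_\ell}\ \ge\ e^{-t_{\ell-1}/L}\ >\ 3m\,e^{-t_{\ell-1}}.
\end{equation}

Let $A$ be the set of slots that were redrawn in neither copy. Let $I_i$ be $S_i$ with all slots outside $A$ blanked. The set $A$ is independent of $\mathbf S'$, and it is also independent of $\mathbf S''$. So $I_i$ is a $(\pi_{\ell-1}/\pi_\ell)$-thinning of $S_i'$, and likewise of $S_i''$. In particular it has level $\ell-1$.

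Except with probability $3m\,e^{-t_{\ell-1}}$, three statements hold for every $i$. First, $a_{\ell-1}(I_i)\le\alpha_{\ell-1}$. Second, \eqref{eq:key} holds for $(S_i',I_i)$, with $\ell-1$ in place of $\ell$. Third, it holds for $(S_i'',I_i)$. By \eqref{eq:joint}, some outcome satisfies all these statements and also has $\mathbf S'\in E_-$ and $\mathbf S''\in E_+$. For this outcome $S_i'\in\Phi$, so
\[
\|v_\ell(S_i')-v_{\ell-1}(I_i)\|^2\ \le\ \alpha_{\ell-1}+\frac1L-\Big(\alpha_{\ell+1}-\frac3L\Big)=D_\ell .
\]
The same bound holds for $S_i''$. Hence $\|v_\ell(S_i')-v_\ell(S_i'')\|\le2\sqrt{D_\ell}$ for every $i$. The Lipschitz property now gives $y_+-y_-\le f(\mathbf S'')-f(\mathbf S')\le2m\sqrt{D_\ell}$, which is \eqref{eq:claim}.

\paragraph{Step 4: averaging over the level.} On $\mathcal G$ we have $|\Gamma-\Gamma^*|\le m/\sqrt L$. Except with probability $(4m+2)/L$, the event $\mathcal G$ occurs and $\Gamma^*\in[y_-,y_+]$. Since $\Gamma$ and $y_-$ lie in $[0,1]$,
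\[
\E\big[\,|\Gamma-y_-|\ \big|\ \ell\,\big]\ \le\ 2m\sqrt{D_\ell}+\frac m{\sqrt L}+\frac{4m+2}L .
\]
Replacing $y_-$ by $\E[\Gamma\mid\ell]$ at most doubles the left-hand side. Average over $\ell$, using \eqref{eq:flat}, Jensen's inequality and $L\ge10$. The result is at most $2\big(2\sqrt7+1+6/\sqrt{10}\big)m/\sqrt L\le20m/\sqrt L$. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:C}

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $0<u<1$ and $r\ge1$, and put $s_j=1-\frac u2-\frac{ju}{2r}$ for $j=1,\dots,r$. There are real weights with $\sum_j|w_j|\le22^r$ such that every polynomial $g$, of any degree, satisfies
\[
\Big|g(0)-\sum_jw_jg(s_j)\Big|\le e^{-ur/2}\max_{|z|\le1}|g(z)|.
\]
\end{lemma}
\begin{proof}
Let $\mathcal B(z)=\prod_j(s_j-z)/(1-s_jz)$. It has modulus $1$ on the unit circle, and $0<\mathcal B(0)\le e^{-ur/2}$. The residue theorem gives
\[
\frac1{2\pi i}\oint_{|z|=1}\frac{\mathcal B(0)\,g(z)}{z\,\mathcal B(z)}\,dz=g(0)-\sum_jw_jg(s_j),\qquad
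w_j=(1-s_j^2)\prod_{k\ne j}\frac{s_k(1-s_ks_j)}{s_k-s_j}.
\]
This proves the error bound. Since $1-s_ks_j\le2u$ and $|s_k-s_j|=|k-j|u/(2r)$,
\[
\sum_j|w_j|\le\sum_{j=1}^r\frac{(4r)^{r-1}}{(j-1)!\,(r-j)!}=\frac{(8r)^{r-1}}{(r-1)!}\le(8e)^r\le22^r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Construction.} Extend the statistic to soft classifiers $p_1,\dots,p_m\in\cC$ by
\[
F(p_1,\dots,p_m)=\int\sum_{k\in[K]^m}\varphi(x,y,k_1,\dots,k_m)\prod_{i=1}^mp_i(x)_{k_i}\ dQ(x,y).
\]
This function takes values in $[0,1]$. It is linear in each argument, with a coefficient function taking values in $[0,1]^K$. So it is $\sqrt K$-Lipschitz in each argument.

We use max--min bagging with $\varepsilon/4$ in place of $\varepsilon$, with $L\ge\max\{10m,16/\varepsilon\}$, and with a constant classifier as the default. Thus $n'=\lceil(1+\varepsilon/4)n\rceil$. Draw one uniform level $\ell$. Let $u=\varepsilon/(8m)$, and take $s_j$ and $w_j$ from Lemma~\ref{lem:extra}. The integers $r$ and $L$ are chosen below.

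For a parameter $s$, build a chain as follows. The sample $W_1$ consists of the first $n'$ examples. To obtain $W_{i+1}$ from $W_i$, replace each entry, independently with probability $1-s$, by an example not yet used in this chain. Let
\[
\Gamma(s)=F\big(\bar h_\ell(W_1),\dots,\bar h_\ell(W_m)\big).
\]
Run one chain for each $s_j$, all on the same dataset. Let $\widehat\Theta$ be $\sum_jw_j\Gamma(s_j)$, clipped to $[0,1]$. If some chain needs more than $\varepsilon n/2$ replacements, output $0$ instead. For $n\ge4/\varepsilon$, this uses at most $(1+\varepsilon)n$ examples and at most $rmJ$ refits.

The number of replacements in one of these chains is binomial with mean at most $mn'u\le\varepsilon n/4$. By Chernoff's bound, the exceptional case has probability at most $re^{-\varepsilon n/12}$. At this cost we may analyse the procedure with an unlimited supply of examples. The slots of a chain are then i.i.d.\ stationary Markov chains, so its samples are coupled by slots.

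\emph{Concentration.} Let $g_\ell(s)=\E[\Gamma(s)\mid\ell]$. Theorem~\ref{thm:reg}(b), applied to $F/\sqrt K$, gives
\begin{equation}\label{eq:conc}
\E\,|\Gamma(s_j)-g_\ell(s_j)|\le20m\sqrt{K/L}\qquad\text{for each }j.
\end{equation}

\emph{Boundedness on the disc.} Fix $\ell$. On the complex space $L^2(P^{n'})$, let $\mathsf M_{x,k}$ be multiplication by the function $W\mapsto\E[\bar h_\ell(W)(x)_k\mid W]$, which takes values in $[0,1]$. Let $\mathsf T_z=(z\,\mathrm{Id}+(1-z)\E_P)^{\otimes n'}$. For real $z=s\in[0,1]$, this is the transition operator of the chain. The $m$ runs use independent randomness, so
\[
g_\ell(s)=\int\sum_{k\in[K]^m}\varphi(x,y,k)\ \E_{P^{n'}}\big[\mathsf M_{x,k_1}\mathsf T_s\mathsf M_{x,k_2}\cdots\mathsf T_s\mathsf M_{x,k_m}1\big]\ dQ(x,y).
\]
This is a polynomial in $s$. The operator $\mathsf T_z$ acts as $z^{|A|}$ on the component of the orthogonal Hoeffding decomposition indexed by $A\subseteq[n']$. So it is a contraction for $|z|\le1$, as is each $\mathsf M_{x,k}$. Hence
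\begin{equation}\label{eq:disc}
|g_\ell(z)|\le K^m\qquad\text{for }|z|\le1.
\end{equation}

\emph{The value at zero.} At $s=0$ the $m$ samples are independent. By Theorem~\ref{thm:reg}(a) and multilinearity, $\Gamma(0)$ is a convex combination of at most $J^m$ numbers $F(h^{(1)},\dots,h^{(m)})$, where $h^{(i)}$ ranges over the outputs computed from $W_i$. Each of these numbers has a distribution within total variation distance $me^{-\varepsilon^2n/64}$ of that of $\Theta$. The weights of the combination depend on the data. However, the distance to an interval is convex and nonnegative, so $\dist(\Gamma(0),\cI)$ is at most the sum of the individual distances. With Jensen's inequality,
\begin{equation}\label{eq:zero}
\dist(g_\ell(0),\cI)\le J^m\Big(\E\,\dist(\Theta,\cI)+me^{-\varepsilon^2n/64}\Big).
\end{equation}

\emph{Conclusion.} Clipping does not increase the distance to $\cI$. Combining Lemma~\ref{lem:extra} with \eqref{eq:conc}--\eqref{eq:zero}, we get
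\begin{equation}\label{eq:final}
\begin{split}
\E\,\dist(\widehat\Theta,\cI)\ \le\ &K^me^{-\varepsilon r/(16m)}+20m\,22^r\sqrt{K/L}\\
&+re^{-\varepsilon n/12}+mJ^me^{-\varepsilon^2n/64}+J^m\,\E\,\dist(\Theta,\cI).
\end{split}
\end{equation}
Choose $r$ so that the first term is at most $\delta/3$, and then $L$ so that the second is. Finally, choose $C\ge\max\{J^m,\,rmJ,\,4/\varepsilon\}$ so large that the next two terms sum to at most $\delta/3$ for $n\ge C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:V}]
Rescale $\psi$ to take values in $[0,1]$, and fix $\delta\in(0,1]$. Let $\varphi(x,y,k_1,\dots,k_m)=\psi(\hat q,y)$, where $\hat q$ is the empirical distribution of $k_1,\dots,k_m$. Let $\Theta_P$ be the resulting statistic under the test distribution $P$. At every input, the predictions of independent copies satisfy $\E\|\hat q-q(x)\|_2^2\le1/m$. By uniform continuity we can therefore fix $m$, depending only on $\psi$ and $\delta$, such that
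\[
|\E\Theta_P-\E\,\psi(q(X),Y)|\le\delta.
\]

Set aside $\lceil\sqrt n\rceil$ examples, and let $Q$ be their empirical distribution. Given the copies, $\Theta_Q$ is an average of i.i.d.\ variables in $[0,1]$ with mean $\Theta_P$. Together with Proposition~\ref{prop:var}, this gives
\[
\E|\Theta_Q-\E\Theta_P|\le n^{-1/4}+\sqrt{mK\sigma_n}.
\]
Apply Theorem~\ref{thm:main} given $Q$, with $\varepsilon=\delta$ and $\cI=\{\E\Theta_P\}$. The total expected error is at most $2\delta+C(n^{-1/4}+\sqrt{mK\sigma_n})$. This is at most $3\delta$ for all $n$ beyond a threshold that does not depend on the learner or on $P$. The estimator uses at most $(1+\delta)n+\lceil\sqrt n\rceil$ examples. Letting $\delta$ tend to zero slowly enough with $n$ proves the claim.
\end{proof}

\paragraph{The rate stated in Section~\ref{sec:discussion}.} For $\Theta=\Dis$ we have $m=2$. In \eqref{eq:final}, take $L=\lfloor(\log\log(1/\kappa))^{1/2}\rfloor$ and $r=\lfloor(\log L)/12\rfloor$. The first two terms are $O(L^{-\varepsilon/384})$ and $O(L^{-1/5})$. For small $\kappa$ we have $J^2\le\kappa^{-1/8}$, while $\E|\Theta_Q-\E\Theta_P|=O(\kappa^{1/4})$ as above. So the remaining terms are $O(\kappa^{1/8})$, and the rate holds with $c=1/768$.

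\end{document}
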